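# On the stationarity of homogeneous Pair-Copula Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair-copula Bayesian network (PCBN) for a time series is homogeneous if all nodes use the same lags, the same parental order and the same simplified pair-copulas. We ask whether such a network settles down to a stationary process. For a single series, the answer is governed by the restrictions that were introduced to avoid integration. A restricted network with positive pair-copula densities has exactly one law on $\mathbb Z$, and converges to it. Every other lag structure admits pair-copula densities, uniformly as close to 1 as desired, with a continuum of stationary laws. It also admits such densities for which a joint probability follows, up to an affine change of scale, a prescribed orbit of any Lipschitz map of the interval. For each of these structures convergence can fail with smooth densities, and it is undecidable for checkerboard copulas. The dichotomy for uniqueness also holds on $\mathbb Z^d$. An example with four series shows that Gaussian copulas can produce chaotic correlations.

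## 1 Introduction

A **pair-copula Bayesian network** (PCBN) describes a random vector by a directed acyclic graph (DAG), an order on the parents of each node, and a bivariate copula on each arc [8, 2, 1]. On a finite DAG these ingredients determine one joint law. A natural model for a time series is obtained by repeating the same ingredients at every time. Let us start with a simple example.

Suppose that $X_t$ has the parents $X_{t-1}$ and $X_{t-2}$, with standard normal margins and Gaussian pair-copulas with parameters $\theta_1,\theta_2$. If $X_{t-1}$ is the first parent, then $\rho_t=\operatorname{corr}(X_{t-1},X_t)$ equals $\theta_1$ at all times. If $X_{t-2}$ is the first parent, then $\rho_t$ is not a parameter. It has to be computed from the past:
$$\rho_t=\theta_1\rho_{t-1}+\theta_2\sqrt{1-\theta_1^2}\,\sqrt{1-\rho_{t-1}^2}.$$
Thus the transition density at time $t$ depends on the law of the earlier variables, and this law depends on the earlier transition densities. Equal copulas at all times do not give equal transition densities.

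The two orders also differ computationally: for general copulas, only the second requires integration. Horsman [6], and subsequently Derumigny, Horsman and Kurowicka [5], characterized the **restricted** PCBNs, in which integration is never needed. They did so to reduce computing time. The example suggests that the restrictions also affect the behaviour of the model.

**Goal 1.** Determine for which lags and parental orders a homogeneous PCBN always has a unique law and converges to it.

We show that these are exactly the restricted structures (Theorem 3.5). Among the structures that fail are the seasonal model with lags 1 and 12, and the lattice model in which each site has its western and southern neighbours as parents.

**Goal 2.** Describe what can happen in the other structures.

Each of them, for a single series, can reproduce any Lipschitz interval map exactly (Theorem 3.6) and can simulate a Turing machine (Corollary 3.7). The copulas are constructed for this purpose, and the resulting fluctuations are small. Large fluctuations with Gaussian copulas occur in Example 3.9, which uses four series.

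The closest earlier work concerns vines. Stationary D-vine processes are well known, see for example [3], and part (i) of Theorem 3.5 is essentially this fact. Nagler, Krüger and Min [10] characterized the regular vines for which translation-invariant pair-copulas always give a stationary law. A vine computes all its conditional margins from specified copulas, whereas the phenomena studied here come from margins that must be integrated. Processes whose transitions depend on their own law are called nonlinear Markov chains. They can have several invariant laws, and Proposition 3.8 is a contraction argument of the kind used for them in [4]. Copula densities of the form $1+\gamma(x)\delta(y)$ are studied in [11], and related product perturbations were used in [7] to build finitely dependent Markov processes. To our knowledge, Goals 1 and 2 have not been considered before.

Section 2 recalls the PCBN, and Section 3 states the results. Section 4 solves the feedback between the law and the transition densities exactly, for a particular class of copulas. The main results are proved in Section 5.

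## 2 Preliminaries

### 2.1 Pair-copula Bayesian network

All margins are uniform on $[0,1]$. The simplifying assumption is made throughout, and all pair-copulas have densities that are positive on $(0,1)^2$.

Let a node $v$ have ordered parents $w_1,\dots,w_p$, with pair-copula densities $c_1,\dots,c_p$. Write $r_i=u_{w_i|w_1,\dots,w_{i-1}}$ for the conditional distribution function of $U_{w_i}$ given the preceding parents, evaluated at the observed values. The conditional density of $U_v$ given its parents is
$$q(u\mid r_1,\dots,r_p)=\prod_{i=1}^p c_i(r_i,h_i),\qquad h_1=u,\quad h_{i+1}=\int_0^{h_i}c_i(r_i,y)\,dy. \tag{2.1}$$
The function $q$ is fixed by the copulas, but the $r_i$ depend on the joint law of the parents. As random variables, the $r_i$ are independent and uniform. Hence the conditional density of $U_v$ given its first $i$ parents is the product of the first $i$ factors, and $U_v$ is uniform.

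### 2.2 Restricted PCBN

Let $w$ be a parent of $v$, and let $K$ be the set of parents that precede it. Following [6, Definition 4.4], $w$ is a **possible candidate** for $K$ if one of the following holds:

- $w$ is d-separated from $K$ by the empty set.
- There is an arc between $w$ and some $o\in K$ with the following property. The set $N$, consisting of $o$ and the conditioning set of that arc, is contained in $K$ and d-separates $w$ from $K\setminus N$.

A DAG with parental orders is **restricted** if every parent is a possible candidate for the parents that precede it. For finite DAGs, this is the condition under which all $r_i$ can be computed with h-functions. Such orders exist if and only if the DAG has no active cycles and no interfering v-structures [6, Theorems 3.15 and 4.5], [5]. We apply the same definition to infinite DAGs.

## 3 Homogeneous PCBNs

### 3.1 Lag structures

**Definition 3.1 (Lag structure).** A *lag structure* is a sequence of distinct vectors $\ell_1,\dots,\ell_p\in\mathbb Z^d$ on which some linear form $\omega$ is positive. Each $t\in\mathbb Z^d$ has the parents $t-\ell_1,\dots,t-\ell_p$, in this order. A *homogeneous PCBN* is a lag structure with pair-copula densities $c_1,\dots,c_p$ that are used at every node. For $d=1$ the lags are positive integers, and $L$ denotes the largest one.

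**Definition 3.2 (Solution).** A *solution* is a law of $(U_t)_{t\in\mathbb Z^d}$ with positive finite-dimensional densities, such that the conditional density of each $U_t$ given $\{U_v: v\ne t,\ \omega(v)\le\omega(t)\}$ is (2.1). The $r_i$ are computed from this same law.

A solution is *finitely dependent* if any two sets of variables are independent once their distance exceeds some fixed number.

**Definition 3.3 (Started network).** Let $d=1$. In the *started network*, $U_1,\dots,U_L$ are independent, and each $U_t$ with $t>L$ is generated by (2.1). It *converges* if, for every $n$, the law of $(U_{t+1},\dots,U_{t+n})$ converges weakly as $t\to\infty$.

Every initial segment of the started network is an ordinary finite PCBN.

**Lemma 3.4.** A lag structure is restricted if and only if $\ell_i=i\ell_1$ for all $i$.

*Proof.* Put $k=\ell_1$. Suppose that $\ell_i=ik$ for all $i$. Then the arc $t-(j+1)k\to t-k$ has $N=\{t-k,\dots,t-jk\}$, so every parent is a possible candidate.

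Otherwise, let $j\ge1$ be maximal with $\ell_i=ik$ for all $i\le j$, and put $\ell=\ell_{j+1}$. The lags are distinct and $\omega$ is positive on them, so
$$\ell\ne nk\quad\text{for every integer }n\le j+1. \tag{3.1}$$
Let $w=t-\ell$ and $K=\{t-k,\dots,t-jk\}$. We show that $w$ is not a possible candidate for $K$.

- The nodes $w$ and $t-k$ have the common parent $t-k-\ell$, so they are not d-separated by the empty set.
- For an arc $o\to w$, the set $N$ contains the first parent $w-k$ of $w$. By (3.1), this node is not in $K$.
- Consider an arc $w\to o=t-ik$, where $w$ is the $n$-th parent of $o$. The parent of $o$ in position $j-i+1$ is $t-(j+1)k\notin K$. Hence $N\subseteq K$ forces $n\le j-i+1$. Then $\ell=(i+n)k$, contradicting (3.1). □

For a lag structure that is not restricted, $k$, $j$ and $\ell$ keep this meaning from now on.

### 3.2 Main results

**Theorem 3.5 (Dichotomy).** Consider a lag structure on $\mathbb Z^d$.

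(i) Suppose that it is restricted. For all positive pair-copula densities there is exactly one solution, and it is stationary. If $d=1$, the finite-dimensional laws of the started network converge to it in total variation.

(ii) Suppose that it is not restricted, and let $\eta\in(0,1)$. There are pair-copula densities with values in $[1-\eta,1+\eta]$ that have a continuum of stationary, finitely dependent solutions.

(iii) Suppose that it is not restricted and $d=1$, and let $\eta\in(0,1)$. There are $C^\infty$ pair-copula densities with values in $[1-\eta,1+\eta]$ for which the started network does not converge.

An ordinary Markov chain whose transition density is close to 1 has a unique stationary law. Part (ii) shows that a PCBN need not, even when its solutions have no long-range dependence.

Call a map $f:[0,1]^m\to[0,1]^m$ **additive** if $f_a(y)=\sum_{c=1}^m f_{ac}(y_c)$ with Lipschitz functions $f_{ac}$. For $m=1$, every Lipschitz map is additive.

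**Theorem 3.6 (Universality).** Consider a lag structure on $\mathbb Z$ that is not restricted. Let $f:[0,1]^m\to[0,1]^m$ be additive, let $y^*\in[0,1]^m$ and let $\eta\in(0,1)$. There are pair-copula densities with values in $[1-\eta,1+\eta]$, all but two of them equal to 1, and constants $t_*$, $\kappa>0$, $z_c$, $b_c$, such that the started network satisfies
$$P\big(U_{t-\ell}\le z_c,\ U_{t-k}\le\tfrac34\big)=b_c+\kappa\,f^n(y^*)_c\qquad\text{at }t=t_*+nk,$$
for all $n\ge0$ and $c=1,\dots,m$.

For instance, a single joint probability can be periodic, or can follow the logistic map $y\mapsto4y(1-y)$. A *rational checkerboard copula* is one whose density is a rational constant on each cell of a regular grid.

**Corollary 3.7.** Fix a lag structure on $\mathbb Z$ that is not restricted. No algorithm decides, given rational checkerboard pair-copulas with positive densities, whether the started network converges.

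Close to independence, these phenomena need densities that oscillate.

**Proposition 3.8.** For every lag structure on $\mathbb Z$ there is an $\eta_0>0$ with the following property. If each $c_i-1$ is bounded by $\eta_0$ and is $\eta_0$-Lipschitz, then there is exactly one solution, and the started network converges to it.

This covers, for example, Frank copulas with sufficiently small parameters.

### 3.3 Gaussian copulas

**Example 3.9.** Consider four series $X_t,Y_t,W_t,Z_t$ with standard normal margins and the following Gaussian pair-copulas, where $\theta=0.995$ and $c=0.98$.

| Node | Ordered parents | Parameters |
|---|---|---|
| $W_t$ | $X_t,\ Y_t$ | $0.6,\ \theta$ |
| $Z_t$ | $W_t$ | $c$ |
| $X_{t+1}$ | $W_t,\ Y_t$ | $0,\ \theta$ |
| $Y_{t+1}$ | $Z_t,\ Y_t$ | $0,\ \theta$ |

The nodes $Y_t,W_t,Z_t,Y_{t+1}$ form an active cycle. Start from a Gaussian pair $(X_0,Y_0)$, and let $\rho_t=\operatorname{corr}(X_t,Y_t)$ and $w=\operatorname{corr}(W_t,Y_t)$. Up to independent noise terms,
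$$X_{t+1}=\theta\,\frac{Y_t-wW_t}{\sqrt{1-w^2}},\qquad Y_{t+1}=\theta\,\frac{Y_t-cwZ_t}{\sqrt{1-c^2w^2}}.$$
The two numerators have covariance $1-w^2$. Hence $\rho_{t+1}=F(\rho_t)$, where
$$F(\rho)=\theta^2\sqrt{\frac{1-w^2}{1-c^2w^2}},\qquad w=0.6\rho+0.8\,\theta\sqrt{1-\rho^2}.$$
The map $F$ is continuous from $[0,1]$ into $[0,1)$. Starting from $\rho_0=0.7$ gives $\rho_1\approx0.604$, $\rho_2\approx0.370$ and $\rho_3\approx0.812$.

By [9, Theorem 1], a continuous interval map with an orbit satisfying $\rho_3\ge\rho_0>\rho_1>\rho_2$ has periodic points of every period, and uncountably many orbits that are not asymptotically periodic. Thus these fixed copulas produce all of these behaviours, depending on the initial correlation.

## 4 On the feedback of conditional margins

Throughout this section the lag structure is not restricted, so (3.1) holds.

### 4.1 Two pair-copulas

Put $H=[\frac12,1]$. Divide $[0,\frac12)$ into $m$ equal intervals. Divide the $c$-th of these into consecutive intervals $D_c^-,R_c,D_c^+$ of lengths $\frac1{8m},\frac1{4m},\frac1{8m}$. Let $R$ be the union of the $R_c$, let $D$ be the union of the $D_c^\pm$, and put $\Delta=\frac1{8m}$.

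**Assumption 4.1.** We are given $\lambda>0$ and bounded functions $\gamma_c,\delta_c,\alpha_c$ ($1\le c\le m$) and $\beta$, all with integral zero, such that:

1. $\gamma_c$ vanishes outside $R$.
2. $\delta_c$ vanishes outside $D_c^-\cup D_c^+$, and its integral over $D_c^-$ is $\Delta$.
3. $\alpha_c(\cdot+s)$ vanishes outside $R_c$ whenever $|s|\le\lambda$.
4. $\beta$ vanishes outside $H$, and $|\beta|\le1$.
5. The copula densities
$$c_1(x,y)=1+\sum_a\gamma_a(x)\delta_a(y),\qquad c_{j+1}(x,y)=1+\sum_c\alpha_c(x)\beta(y)$$
take values in $[1-\eta,1+\eta]$. All other $c_i$ equal 1.

The idea is as follows. The node $t-k-\ell$ is a parent of both $t-\ell$ and $t-k$, and it makes them dependent. This dependence shifts the conditional margin that enters $c_{j+1}$ at time $t$. The shift then determines the dependence between $t+k-\ell$ and $t$.

For $s\in[-\lambda,\lambda]^m$, define
$$A(x,s)=\sum_c\alpha_c(x+s_c),\qquad g_a(s)=\Delta\int_0^1\gamma_a(x)A(x,s)\,dx.$$
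A **shift** is a measurable map $s:[0,1]^j\to[-\lambda,\lambda]^m$ that depends on $x$ only through $\beta(x_1),\dots,\beta(x_j)$. For a shift $s$, put
$$(\mathcal Ts)(x_1,\dots,x_j)=\beta(x_1)\int_0^1g\big(s(x_2,\dots,x_j,x)\big)\,dx. \tag{4.1}$$

### 4.2 Shifted networks

We first prescribe the shifts in advance, which gives an ordinary Bayesian network.

**Definition 4.2 (Shifted network).** Let $\Omega\subset\mathbb Z^d$ be finite, and let $s_t$ be a shift for each $t\in\Omega$. Put
$$\Gamma_t=\sum_a\gamma_a(u_{t-k})\delta_a(u_t),\qquad \Lambda_t=A\big(u_{t-\ell},s_t(u_{t-k},\dots,u_{t-jk})\big)\beta(u_t).$$
In the *shifted network*, $U_t$ has conditional density $(1+\Gamma_t)(1+\Lambda_t)$ if $t\in\Omega$. The other nodes are uniform and have no parents.

This is a probability density in $u_t$, because $\Gamma_t\Lambda_t=0$ and both terms have integral zero.

Expand the joint density as a sum of monomials in the $\Gamma_t$ and $\Lambda_t$. A monomial has integral zero with respect to $u_v$ in each of the following cases.

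- **V1.** It contains $\Gamma_v$.
- **V2.** It contains exactly one of $\Gamma_{v+k}$ and $\Lambda_{v+\ell}$.
- **V3.** It contains $\Lambda_v$, but none of $\Lambda_{v+k},\dots,\Lambda_{v+jk}$.

Indeed, the factor mentioned confines $u_v$ to $D$, to $R$ and to $H$, respectively, and it has integral zero in $u_v$. On that set, every other factor either vanishes or does not depend on $u_v$. For V1 and V2, this is because shifts depend on $u_v$ only through $\beta(u_v)$, which is zero there. For V3, it is because $u_v$ does not enter any shift in the monomial.

**Lemma 4.3 (Locality).** Let $W$ be finite and put $W^+=(W+\ell)\cup(W+\ell-k)$. The density of $U_W$ is the integral of
$$\prod_{t\in\Omega\cap W}(1+\Gamma_t)\prod_{t\in\Omega\cap W^+}(1+\Lambda_t)$$
over the variables outside $W$.

*Proof.* Consider a monomial whose integral over these variables is not zero. By V1, it contains $\Gamma_t$ only for $t\in W$. Suppose that it contains $\Lambda_{v+\ell}$ with $v\notin W$. By V2 it also contains $\Gamma_{v+k}$, so $v+k\in W$. □

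**Lemma 4.4.** Let $K=\{t-k,\dots,t-jk\}$. In a shifted network, the variables $\beta(U_v)$, $v\in K$, are independent, each distributed as $\beta$ of a uniform variable. Moreover,
$$P(U_{t-\ell}\le x\mid U_K)=x+\tilde s_c(U_{t-k},\dots,U_{t-jk})\qquad\text{for }x\in R_c, \tag{4.2}$$
where $\tilde s=\mathcal Ts_{t-k}$ if both $t-k$ and $t-\ell$ are in $\Omega$, and $\tilde s=0$ otherwise.

*Proof.* Take $W=K\cup\{t-\ell\}$ and a point with $u_{t-\ell}\notin H$. By Lemma 4.3, $\Lambda_v$ can contribute only for $v=t$, for $v=t-k$, and for $v=t+\ell-ik$ with $1\le i\le j+1$.

Suppose that a monomial contains a factor $\Lambda_v$ of the last kind, and take $i$ minimal. By (3.1), $v$ is not in $K$, and none of $v+k,\dots,v+jk$ equals $t$ or $t-k$. By minimality, the monomial therefore contains none of $\Lambda_{v+k},\dots,\Lambda_{v+jk}$. If $v\ne t-\ell$, it is removed by V3. If $v=t-\ell$, it vanishes because $\beta(u_{t-\ell})=0$.

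Among the remaining monomials, V3 removes those that contain $\Lambda_t$. So $\Lambda_{t-k}$ is the only $\Lambda$-factor left.

By (3.1), the nodes $t-(j+1)k$ and $t-k-\ell$ are distinct and lie outside $W$. Applying V2 at the first removes $\Gamma_{t-jk}$. Applying V2 at the second shows that $\Gamma_{t-\ell}$ and $\Lambda_{t-k}$ occur together or not at all. The density of $U_W$ is therefore
$$\prod_{i=1}^{j-1}(1+\Gamma_{t-ik})\cdot\Big(1+\iint\Gamma_{t-\ell}\Lambda_{t-k}\,du_{t-k-\ell}\,du_{t-(j+1)k}\Big),$$
where terms with an index outside $\Omega$ are read as zero.

The same argument with $W=K$ shows that the first product is the density of $U_K$. It describes a Markov chain whose transition densities equal 1 on $H$, which proves the first claim.

Outside $H$, the conditional density of $U_{t-\ell}$ is the second factor, and this equals $1+\Delta^{-1}\sum_a\delta_a(u_{t-\ell})\tilde s_a$. For $x\in R_c$, the integral $\int_0^x\delta_a$ is $\Delta$ if $a=c$ and zero otherwise. This gives (4.2). □

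**Corollary 4.5.** If $t\in\Omega$ and $s_t=\tilde s$, then the conditional density of $U_t$ in the shifted network is the PCBN density (2.1).

*Proof.* The conditional distribution function in (4.2) is strictly increasing. It maps $R_c$ onto $R_c+\tilde s_c$, and $\alpha_c$ vanishes outside this set. Hence $\sum_c\alpha_c(r_{j+1})=A(u_{t-\ell},s_t)$.

Since $c_2=\dots=c_j=1$, we have $h_{j+1}=h_2$. As a function of $u_t$, this is increasing and equals the identity on $H$. Hence $\beta(h_{j+1})=\beta(u_t)$, and (2.1) becomes $(1+\Gamma_t)(1+\Lambda_t)$. □

### 4.3 Prescribing the feedback

**Lemma 4.6.** Let $\varphi_{ac}$, $1\le a,c\le m$, be Lipschitz functions on $\mathbb R$ that vanish outside $(-2,2)$. Put $\varphi_a(y)=\sum_c\varphi_{ac}(y_c)$. For every $\eta\in(0,1)$, Assumption 4.1 can be satisfied with $\beta=1$ on $[\frac12,\frac34)$, $\beta=-1$ on $[\frac34,1]$, and
$$g(\lambda y)=\lambda\varphi(y)\qquad\text{for }y\in[-1,1]^m.$$

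*Proof.* Let $\delta_c=1$ on $D_c^-$ and $\delta_c=-1$ on $D_c^+$. For an integer $N$, put
$$\lambda=\frac1{48m^2N},\qquad\mu=\frac{1}{2\Delta N\eta}.$$
Divide the middle half of $R_c$ into $mN$ cells of length $6\lambda$, and assign $N$ of them to each index $a$. On a cell with centre $\zeta$ that is assigned to $a$:

- let $\gamma_a$ be $\eta$ to the left of $\zeta$ and $-\eta$ to the right;
- let $\Phi_c(\zeta+s)=\mu\lambda\,\varphi_{ac}(s/\lambda)$ for $|s|\le3\lambda$.

Elsewhere these functions are zero. Let $\alpha_c=\Phi_c'$. For large $N$ we have $|\alpha_c|\le\eta$, and Assumption 4.1 holds.

For $|s|\le\lambda$, this cell contributes
$$\eta\big[2\Phi_c(\zeta+s)-\Phi_c(\zeta-3\lambda+s)-\Phi_c(\zeta+3\lambda+s)\big]$$
to $\int\gamma_a(x)\alpha_c(x+s)\,dx$. The last two arguments are at distance at least $2\lambda$ from every centre, so these two terms vanish. Summing over the cells gives $g_a(\lambda y)=2\Delta N\eta\mu\lambda\,\varphi_a(y)=\lambda\varphi_a(y)$. □

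## 5 Proofs of the main results

### 5.1 Proof of Theorem 3.6

After an affine change of scale, we may assume that $f$ maps $I^m$ into itself and that $y^*\in I^m$, where $I=[\frac12,\frac58]$.

Let $e_n=\frac n{2j}(1,\dots,1)$ for $0\le n<j$. We choose the $\varphi_{ac}$ such that
$$\varphi(e_n)=e_{n+1}\ \ (n<j-1),\qquad\varphi(e_{j-1})=y^*,\qquad\varphi=2f-y^*\ \text{ on }I^m. \tag{5.1}$$
To do so, let $\varphi_{ac}=2f_{ac}-\mathbb 1_{a=c}\,y^*_a$ on $I$. At the points $\frac n{2j}$, give $\varphi_{aa}$ the required value and let $\varphi_{ac}=0$ for $c\ne a$. Interpolate linearly, with value zero from 2 onwards, and extend to even functions. Now apply Lemma 4.6.

For $x\in[0,1]^j$, let $\nu(x)$ be the largest $n$ such that $x_1,\dots,x_n\in H$. For $y\in I^m$, define the shift
$$\sigma_y(x)=\lambda\beta(x_1)\cdot\begin{cases}e_{\nu(x)}&\text{if }\nu(x)<j,\\ y&\text{if }\nu(x)=j.\end{cases}$$
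We claim that
$$\mathcal T\sigma_y=\sigma_{f(y)},\qquad\mathcal T^j0=\sigma_{y^*}. \tag{5.2}$$

Since $\varphi$ is even, the sign of the shift inside the integral (4.1) plays no role. If $\nu(x)=0$, both sides of the first identity vanish. If $1\le\nu(x)<j$, then $\nu(x_2,\dots,x_j,x')=\nu(x)-1$ for every $x'$, and the identity follows from (5.1). If $\nu(x)=j$, then $\nu(x_2,\dots,x_j,x')$ equals $j$ or $j-1$, each for half of the values $x'$. The integral in (4.1) is then $\frac\lambda2(\varphi(y)+y^*)=\lambda f(y)$.

In the same way, induction gives $\mathcal T^n0=\lambda\beta(x_1)e_{\min(\nu(x),n)}$ for $n<j$. One further step gives $\sigma_{y^*}$, which proves (5.2).

Put $t_0=L+\max(k,\ell)$. Let $s_t=0$ for $L<t\le t_0$, and let $s_t=\mathcal Ts_{t-k}$ for $t>t_0$. Take $\Omega=\{L+1,\dots,T\}$ with $T$ arbitrary. By Corollary 4.5, all conditional densities of this shifted network are given by (2.1). By induction on $t$, it is the started network up to time $T$. By (5.2),
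$$s_t=\sigma_{f^n(y^*)}\qquad\text{for }t_0+(j+n-1)k<t\le t_0+(j+n)k. \tag{5.3}$$

Let $z_c$ be the midpoint of $R_c$. If $s_t=\sigma_y$, then Lemma 4.4 gives
$$P\big(U_{t-\ell}\le z_c,\ U_{t-k}\le\tfrac34\big)=\tfrac34z_c+E\big[\mathbb 1_{U_{t-k}\le3/4}\,\sigma_y(U_K)_c\big]=b_c+\lambda2^{-j-1}y_c, \tag{5.4}$$
where $b_c$ does not depend on $y$. Here $2^{-j-1}$ is the probability that $\beta(U_{t-k})=1$ and $\nu(U_K)=j$. Taking $t_*=t_0+jk$ and undoing the change of scale completes the proof. □

### 5.2 Proof of Theorem 3.5

**(i)** By Lemma 3.4, $\ell_i=ik$ for all $i$. We claim that in any solution, $(U_{t-ik},\dots,U_t)$ has the D-vine law with copulas $c_1,\dots,c_i$, for each $i\le p$. Indeed, by induction the first $i$ parents of $t$ have the D-vine law of order $i-1$. Given these parents, the density of $U_t$ is the product of the first $i$ factors of (2.1). The same argument applies to the started network for $t>L+pk$.

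Consequently, along each line $t+k\mathbb Z$, the last $p$ values form a Markov chain with a fixed kernel $P$ and an invariant marginal law $\pi$. Its $p$-step transition density is positive. An irreducible aperiodic chain with invariant law $\pi$ converges to $\pi$ in total variation from $\pi$-almost every state [13, Theorem 1]. Hence
$$\varepsilon_n=\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)\to0.$$

Given the past, different lines evolve independently. After at least $n$ steps on each line, the joint law of the states on $M$ lines is therefore within $M\varepsilon_n$ of $\pi^{\otimes M}$. It follows that every solution consists of independent stationary chains on the lines, and that the started network converges to this law. Conversely, this law is a solution.

**(ii)** Use the copulas of Section 5.1 with $m=1$ and $f$ the identity. Their construction and (5.2) do not involve $d$. Fix $y\in I$ and take $s_t=\sigma_y$ for all $t$.

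By Lemma 4.3, the density of $U_W$ does not depend on $\Omega$ once $\Omega\supseteq W\cup W^+$. These densities are positive and consistent, so they define a law on $\mathbb Z^d$. It is stationary, because the shifts do not depend on $t$. It is finitely dependent, because the integral in Lemma 4.3 factorizes for distant sets.

Since $\mathcal T\sigma_y=\sigma_y$, Corollary 4.5 shows that (2.1) is the conditional density of $U_t$ given any finite part of its past that contains its parents. So this law is a solution. By (5.4), different values of $y$ give different solutions.

**(iii)** Take $m=1$ and $y^*=0.52$. Take a Lipschitz map $f:I\to I$ that equals $0.6$ on $[0.5,0.54]$ and $0.52$ on $[0.58,0.62]$. Carry out the construction of Section 5.1 with $\eta/2$ in place of $\eta$, and note that $0\le\varphi\le\frac34$. For a small $\varepsilon>0$, make the following changes.

- Convolve $\gamma$ and $\alpha$ with a smooth even probability density supported on $[-\varepsilon,\varepsilon]$.
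- Replace $\delta$ by a smooth function that vanishes outside $D$, has the same integrals over $D^\pm$, and satisfies $|\delta|\le2$.
- Replace $\beta$ by a smooth function that vanishes outside $H$, is odd about $\frac34$, takes values in $[0,1]$ on $[\frac12,\frac34]$, and has $|\beta|=1$ on $H$ except on a set of measure $\varepsilon$.

Assumption 4.1 still holds, and the densities are now $C^\infty$. Write the new feedback as $g(\lambda y)=\lambda\tilde\varphi(y)$. The function $\tilde\varphi$ is even, because $\gamma$ and $\alpha$ are odd about the midpoint of $R$. It tends to $\varphi$ uniformly on $[-1,1]$ as $\varepsilon\to0$. In particular $|\tilde\varphi|\le1$ there for small $\varepsilon$, so $\mathcal T$ maps shifts to shifts. As before, the started network is the shifted network with $s_{t_0+nk}=\mathcal T^n0$.

Let $n\ge j$, and consider points $x$ for which each $x_i\in H$ has $|\beta(x_i)|=1$. By (4.1) and evenness, $\mathcal T^n0(x)$ equals $\lambda\beta(x_1)\tilde\varphi^{\nu(x)}(0)$ if $\nu(x)<j$. If $\nu(x)=j$, it equals $\lambda\beta(x_1)y_n$ for some number $y_n$. Moreover,
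$$y_j=\tilde\varphi^j(0),\qquad\big|y_{n+1}-\tfrac12\tilde\varphi(y_n)-\tfrac12\tilde\varphi^j(0)\big|\le2\varepsilon.$$

As $\varepsilon\to0$, we have $\tilde\varphi^j(0)\to y^*$. Hence, for small $\varepsilon$, $|y_j-0.52|<0.01$, and $|y_{n+1}-f(y_n)|<0.01$ whenever $y_n\in I$. So $y_n$ alternates between $(0.51,0.53)$ and $(0.59,0.61)$.

The excluded points have probability at most $j\varepsilon$. Thus (5.4) holds at $t=t_0+nk$ with $y=y_n$, up to an error $O(\lambda\varepsilon)$ that is uniform in $n$. For small $\varepsilon$, this probability has no limit. Since the margins are uniform, the started network does not converge. □

### 5.3 Proof of Corollary 3.7

Let $\operatorname{sat}(x)=\min(1,\max(0,x))$, applied to each coordinate. We use the following result of Siegelmann and Sontag [12]. There are a rational matrix $M$ and a rational vector $b$ such that, from any instance of the halting problem, one can compute a rational initial state for the iteration $x\mapsto\operatorname{sat}(Mx+b)$ on a unit cube with the following property. The coordinate $x_1$ remains 0 forever if the machine does not halt. If it halts, $x_1$ remains 0 until it takes the value 1.

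Add two coordinates $h$ and $e$, both initially zero, and iterate
$$x'=\operatorname{sat}(Mx+b-Bh\mathbf 1),\qquad h'=\operatorname{sat}(h+x_1),\qquad e'=\operatorname{sat}(1-e-h),$$
where $B$ is an integer larger than all coordinates of $Mx+b$ on the cube. If the machine does not halt, then $h$ remains 0 and $e$ alternates forever. If it halts, the state is eventually constant.

Write this system as $\xi\mapsto\operatorname{sat}(M'\xi+b')$. The vectors $y=M'\xi+b'$ follow the map $f(y)=M'\operatorname{sat}(y)+b'$. This map is additive and piecewise linear with rational data, and it sends a sufficiently large cube into itself. After rescaling that cube, the construction of Section 5.1 with $\eta=\frac12$ computes rational checkerboard copulas.

If the machine does not halt, one of the probabilities (5.4) oscillates. If it halts, the shifts are eventually constant by (5.3), and the finite-dimensional laws are eventually constant by Lemma 4.3. So the started network converges if and only if the machine halts. □

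### 5.4 Proof of Proposition 3.8

Below, $C$ denotes constants that depend only on $L$. By (2.1), $|q-1|\le C\eta_0$, and $q$ is $C\eta_0$-Lipschitz in $(r_1,\dots,r_p)$.

Let $\pi_t$ be the density of $(U_{t-L+1},\dots,U_t)$. Then $\pi_t=\pi_{t-1}Q_t$, where the kernel $Q_t$ is computed from $\pi_{t-1}$. Consider two such sequences $\pi_t,\pi_t'$, and put $d_t=\|\pi_t-\pi'_t\|_1$.

For any two positive joint densities $\psi,\psi'$ we have
$$\iint\psi(z)\,|\psi(x|z)-\psi'(x|z)|\,dx\,dz\le2\|\psi-\psi'\|_1.$$
Hence $\int|r_i-r_i'|\,\pi_{t-1}\le2d_{t-1}$, and so $\|\pi_{t-1}(Q_t-Q_t')\|_1\le C\eta_0d_{t-1}$.

The product of $L$ consecutive kernels has density at least $(1-C\eta_0)^L$. It therefore contracts differences of probability densities by a factor $C\eta_0$. Replacing the kernels one at a time gives
$$d_t\le C\eta_0\max_{t-L\le s<t}d_s.$$

Choose $\eta_0$ with $C\eta_0\le\frac12$. For two solutions, $d_t\le2$ for all $t\in\mathbb Z$, so $d_t=0$ and the solutions coincide. For the started network, take $\pi_t'=\pi_{t+1}$. Then $d_t$ decays geometrically, so $\pi_t$ converges to a positive density. The map $\pi_{t-1}\mapsto\pi_t$ is continuous by the bound above, so the limit is a fixed point and defines a stationary solution. The same bound on the kernels gives convergence for windows of any length. □

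## 6 Conclusion and future work

### 6.1 Conclusion

For a single series, the lag structures that avoid integration are exactly those for which homogeneous pair-copulas always define one stationary model. In every other structure, an integrated conditional margin feeds back into itself. For suitable copulas this feedback follows any prescribed Lipschitz interval map, however close the densities are to 1. A faster method of integration would not remove this behaviour, since it belongs to the model.

### 6.2 Future work

- **Several series.** The dichotomy does not extend as stated. A network made of independent copies of an active cycle, one for each time, is stationary but not restricted. Example 3.9 shows that other active cycles cause chaos. A graphical condition separating these cases is not known to us.
- **Standard families.** We do not know whether a single series with Gaussian, Frank or Gumbel copulas can fail to converge.
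- **Size of the effect.** The constant $\kappa$ in our construction is small. It would be interesting to find the largest possible fluctuations for a given $\eta$.
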